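\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}

\title[Denseness of matrix Mittag--Leffler distributions]{A direct proof of denseness for multivariate matrix Mittag--Leffler distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Albrecher, Bladt and Bladt showed that multivariate matrix Mittag--Leffler distributions, with free indices and order, are weakly dense among all distributions on the non-negative orthant, and that their power transforms remain dense when either the Mittag--Leffler indices or the marginal tail indices are prescribed. We derive all three statements from one explicit approximation: round the target and multiply it by independent noise that tends to one. The proof consists of a bidiagonal linear system and two scalar limits. It uses neither the denseness of phase--type distributions nor a representation by stable laws. By a separate argument we determine exactly which sets of indices and powers give a dense class.
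\end{abstract}

\maketitle

\section{Introduction}

A family of models for dependent risks should be able to follow the body of the data, whatever its shape, while leaving the modeller some control over the tails. The usual way to express the first requirement is denseness with respect to weak convergence. The multivariate phase--type distributions of \citet{assaf} and \citet{kulkarni} have this property, but their tails are light. Building on their univariate work \citep{abb-a}, \citet{abb-b} introduced a heavy-tailed counterpart, the multivariate generalized matrix Mittag--Leffler (GMML) distributions. Their main result (Theorem 7 there) says that this class is dense, and that its power transforms are dense even if one fixes the Mittag--Leffler indices or, alternatively, the marginal tail indices.

Their proof is a reduction to the light-tailed case. A GMML vector is first written as the product of a power of a multivariate phase--type vector and a vector of stable variables. The stable factor is then made to degenerate, and for each exponent along the way a phase--type factor is obtained from the denseness theorem for Kulkarni's class. The same route is taken in \citet{abb-c}. The approximation itself thus takes place inside the phase--type theorem. A short proof of the latter was given by \citet[Section 3]{bladt23}. It passes through infinite mixtures of Erlang vectors, an identity for Poisson probabilities, a truncation, and an embedding into Kulkarni's class. For such mixtures see also \citet{leelin} and, for stronger modes of convergence, \citet{nguyen}.

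In this paper we dispense with the reduction. We round the target to a vector with finitely many values and multiply each coordinate by a power of a normalized sum of Mittag--Leffler variables. The result belongs to the class by a bidiagonal calculation, and it converges because the multipliers tend to one. The multipliers do not depend on the target, so the three statements differ only in the choice of their parameters. We need only the existence of the scalar Mittag--Leffler law, the continuity theorem for univariate Laplace transforms and Slutsky's lemma.

The underlying idea is classical for phase--type laws: Erlang distributions approach point masses, and mixing does the rest, cf.\ \citet{jt} and \citet[Section 3.2.1]{bn}. The closest precursor of our construction is the univariate Erlangized scale mixture of \citet[Proposition 2.4]{peralta}. Our observation is that this device works directly inside the GMML class and is compatible with power transforms. The heavy-tailed theorem then requires no more work than its light-tailed input did alone.

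Section \ref{sec:def} fixes the definitions. Section \ref{sec:mix} constructs the approximating distributions, and Section \ref{sec:dense} completes the proof of the denseness theorem. Section \ref{sec:special}, which that proof does not use, contains an example and a necessary and sufficient condition for denseness when the indices and powers are restricted to a given set. Section \ref{sec:concl} concludes.

\section{Phase--type and Mittag--Leffler distributions}\label{sec:def}

\subsection{Notation}
We put $\R_+=[0,\infty)$. Vectors and matrices are printed in bold, $\bm{1}$ is a vector of ones, and $\bm{\Delta}(\bm{d})$ is the diagonal matrix with diagonal $\bm{d}$. The coordinatewise product of two vectors is $\bm{x}\bullet\bm{y}$. Powers, quotients and other functions of vectors are also taken coordinatewise. A class of distributions is \emph{dense} if every distribution on $\R_+^n$ is the weak limit of a sequence from the class.

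\subsection{Multivariate phase--type distributions}
A \emph{representation} of order $p$ is a triple $(\bm{\pi},\bm{T},\bm{R})$. Here $\bm{\pi}$ is a probability row vector on $\{1,\dots,p\}$, $\bm{T}$ is the sub--intensity matrix of a Markov jump process for which these $p$ states are transient, and $\bm{R}=\{r_{ji}\}$ is a non-negative $p\times n$ matrix. The column of exit rates is $\bm{t}=-\bm{T}\bm{1}$. Start the process according to $\bm{\pi}$, and let $W_i$ grow at rate $r_{ji}$ while the process is in state $j$. The vector $\bm{W}$ of total rewards satisfies
\begin{equation}\label{eq:mph}
\E\, e^{-\langle \bm{u},\bm{W}\rangle}=\bm{\pi}\left(\bm{\Delta}(\bm{R}\bm{u})-\bm{T}\right)^{-1}\bm{t},\qquad \bm{u}\in\R_+^n,
\end{equation}
and these laws form the class MPH$^*$ of \citet{kulkarni}. We use \eqref{eq:mph} only in Section \ref{sec:special}.

\subsection{Multivariate matrix Mittag--Leffler distributions}
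The following classes were introduced in \citet{abb-b}.

\begin{definition}
Let $\bm{\alpha}\in(0,1]^n$. A random vector $\bm{X}$ in $\R_+^n$ is $\mathrm{GMML}(\bm{\alpha},\bm{\pi},\bm{T},\bm{R})$ distributed if
\begin{equation}\label{eq:gmml}
\E\, e^{-\langle \bm{u},\bm{X}\rangle}=\bm{\pi}\left(\bm{\Delta}(\bm{R}\bm{u}^{\bm{\alpha}})-\bm{T}\right)^{-1}\bm{t},\qquad \bm{u}\in\R_+^n.
\end{equation}
For $\bm{\nu}\in(0,\infty)^n$, the law of $\bm{X}^{1/\bm{\nu}}$ is called $\mathrm{GMML}^{1/\bm{\nu}}(\bm{\alpha},\bm{\pi},\bm{T},\bm{R})$. We write $\M(\bm{\alpha},\bm{\nu})$ for the set of these laws as $(\bm{\pi},\bm{T},\bm{R})$ runs through the representations of all orders.
\end{definition}

The untransformed class is $\M(\bm{\alpha},\bm{1})$. The entries of $\bm{\beta}=\bm{\alpha}\bullet\bm{\nu}$ are referred to as the marginal tail indices, cf.\ Remark \ref{rem:tails}.

\section{Scale mixtures of generalized Mittag--Leffler distributions}\label{sec:mix}

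For $0<\alpha\le1$, the function $(1+u^\alpha)^{-1}$ is the Laplace transform of a distribution on $(0,\infty)$, the Mittag--Leffler distribution \citep{pillai}. The sum of $m$ independent variables with this law, divided by $m^{1/\alpha}$, is a positive variable $G$ with
\begin{equation}\label{eq:G}
\E\, e^{-uG}=\left(1+\frac{u^{\alpha}}{m}\right)^{-m},\qquad u\ge0.
\end{equation}
We denote by $\bm{G}_{\bm{\alpha},m}$ a vector of $n$ independent variables of this form, with indices $\alpha_1,\dots,\alpha_n$ and the same $m$.

\begin{lemma}\label{lem:mix}
Let $\bm{Z}$ take finitely many values in $(0,\infty)^n$ and be independent of $\bm{G}=\bm{G}_{\bm{\alpha},m}$. Then, for every $\bm{\nu}\in(0,\infty)^n$, the law of $\bm{Z}\bullet\bm{G}^{1/\bm{\nu}}$ belongs to $\M(\bm{\alpha},\bm{\nu})$.
\end{lemma}

\begin{proof}
Since $\bm{Z}\bullet\bm{G}^{1/\bm{\nu}}=(\bm{Z}^{\bm{\nu}}\bullet\bm{G})^{1/\bm{\nu}}$, we may assume $\bm{\nu}=\bm{1}$.

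Suppose first that $\bm{Z}=\bm{z}$ is constant. Take $p=nm$ states that are visited in order at unit rate. That is, $\bm{\pi}=(1,0,\dots,0)$, the matrix $\bm{T}$ has $-1$ on the diagonal, $1$ on the superdiagonal and $0$ elsewhere, and $\bm{t}=(0,\dots,0,1)'$. Split the states into $n$ groups of size $m$. If state $j$ is in group $i$, let $r_{ji}=z_i^{\alpha_i}/m$ be the only non-zero entry in row $j$ of $\bm{R}$. With $\bm{d}=\bm{R}\bm{u}^{\bm{\alpha}}$, the system $(\bm{\Delta}(\bm{d})-\bm{T})\bm{h}=\bm{t}$ reads $(1+d_j)h_j=h_{j+1}$ for $j=1,\dots,p$, where $h_{p+1}=1$. The right-hand side of \eqref{eq:gmml} is therefore
\[
h_1=\prod_{j=1}^{p}\frac{1}{1+d_j}=\prod_{i=1}^n\left(1+\frac{(z_iu_i)^{\alpha_i}}{m}\right)^{-m}=\E\, e^{-\langle\bm{u},\bm{z}\bullet\bm{G}\rangle}.
\]

In general, take one such chain for each value $\bm{z}$ of $\bm{Z}$, and start in its first state with probability $\Prob(\bm{Z}=\bm{z})$. The matrix in \eqref{eq:gmml} is then block diagonal, so the right-hand side equals $\sum_{\bm{z}}\Prob(\bm{Z}=\bm{z})\,\E\, e^{-\langle\bm{u},\bm{z}\bullet\bm{G}\rangle}=\E\, e^{-\langle\bm{u},\bm{Z}\bullet\bm{G}\rangle}$.
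\end{proof}

\section{Denseness of the multivariate matrix Mittag--Leffler class}\label{sec:dense}

We can now prove Theorem 7 of \citet{abb-b}. In (i) and (iii) we state it for the smaller classes in which the light-tailed value $\alpha_i=1$ is excluded, which implies the original statement.

\begin{theorem}\label{th:dense}
Each of the following classes is dense on $\R_+^n$:
\begin{enumerate}
\item[(i)] the union of $\M(\bm{\alpha},\bm{1})$ over $\bm{\alpha}\in(0,1)^n$;
\item[(ii)] for any fixed $\bm{\alpha}\in(0,1]^n$, the union of $\M(\bm{\alpha},\bm{\nu})$ over $\bm{\nu}\in(0,\infty)^n$;
\item[(iii)] for any fixed tail indices $\bm{\beta}\in(0,\infty)^n$, the union of $\M(\bm{\alpha},\bm{\beta}/\bm{\alpha})$ over $\bm{\alpha}\in(0,1)^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bm{Y}$ be any random vector in $\R_+^n$, and round it coordinatewise to
\begin{equation}\label{eq:round}
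\bm{Z}_k=\min\left\{k,\frac{\lfloor k\bm{Y}\rfloor+1}{k}\right\},\qquad k=1,2,\dots
\end{equation}
Then $\bm{Z}_k$ takes finitely many values in $(0,\infty)^n$, and $\bm{Z}_k\to\bm{Y}$ pointwise. Let $\bm{G}_k=\bm{G}_{\bm{\alpha}_k,m_k}$ be independent of $\bm{Y}$. By Lemma \ref{lem:mix}, the law of
\begin{equation}\label{eq:approx}
\bm{Y}_k=\bm{Z}_k\bullet\bm{G}_k^{1/\bm{\nu}_k}
\end{equation}
lies in $\M(\bm{\alpha}_k,\bm{\nu}_k)$. By Slutsky's lemma, $\bm{Y}_k\to\bm{Y}$ in distribution provided that each coordinate of $\bm{G}_k^{1/\bm{\nu}_k}$ tends to $1$ in probability. It remains to choose the parameters.

For (ii), take $m_k=1$, $\bm{\alpha}_k=\bm{\alpha}$ and $\bm{\nu}_k=k\bm{1}$. Each coordinate is then distributed as the $k$th root of a fixed positive random variable, and so tends to $1$.

For (i) and (iii), take $m_k=k$ and $\bm{\alpha}_k=\frac{k}{k+1}\bm{1}$, with $\bm{\nu}_k=\bm{1}$ in (i) and $\bm{\nu}_k=\bm{\beta}/\bm{\alpha}_k$ in (iii). By \eqref{eq:G}, each coordinate of $\bm{G}_k$ has Laplace transform
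\[
\left(1+\frac{u^{k/(k+1)}}{k}\right)^{-k}\longrightarrow e^{-u},\qquad u\ge0,
\]
and hence tends to $1$ in probability by the continuity theorem. The exponents $1/\bm{\nu}_k$ are bounded, so the same holds for $\bm{G}_k^{1/\bm{\nu}_k}$.
\end{proof}

\begin{remark}\label{rem:tails}
The approximations in (iii) do have the prescribed tails. Consider one coordinate $ZG^{1/\nu}$ of \eqref{eq:approx}, with $\alpha<1$ and $\beta=\alpha\nu$. By \eqref{eq:G}, $1-\E\, e^{-uZ^\nu G}\sim\E(Z^\beta)u^\alpha$ as $u\downarrow0$. Karamata's Tauberian theorem \citep[Section XIII.5]{feller} then gives
\[
\Prob(ZG^{1/\nu}>y)\sim\frac{\E(Z^{\beta})}{\Gamma(1-\alpha)}\,y^{-\beta},\qquad y\to\infty.
\]
\end{remark}

\begin{remark}
With $\bm{\alpha}_k=\bm{1}$, the argument for (i) proves that MPH$^*$ is dense. It also covers the fractional class of \citet{abb-c}, which has a single index $\alpha$ and $\bm{\Delta}(\bm{R}\bm{u})^\alpha$ in place of $\bm{\Delta}(\bm{R}\bm{u}^{\bm{\alpha}})$ in \eqref{eq:gmml}. Indeed, each row of our $\bm{R}$ has just one non-zero entry, so for equal indices we pass to their form by replacing $r_{ji}$ with $r_{ji}^{1/\alpha}$. The three statements thus follow for that class too, cf.\ Theorem 3.6 there.
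\end{remark}

\section{Special structures and restricted parameters}\label{sec:special}

In our construction, $\bm{T}$ depends on the rounded target only through the number of its values. The probabilities are stored in $\bm{\pi}$ and the locations in $\bm{R}$. In case (ii), a target with $N$ values in $(0,\infty)^n$ needs no rounding, and $nN$ phases suffice for any accuracy.

\begin{example}
Let $\bm{Z}$ equal $(1,2)$ or $(2,1)$, each with probability $1/2$. For $m=1$ and $\bm{\beta}=\bm{\alpha}\bullet\bm{\nu}$, Lemma \ref{lem:mix} produces $\bm{\pi}=(\frac12,0,\frac12,0)$ and
\[
\bm{T}=\begin{pmatrix}-1&1&0&0\\0&-1&0&0\\0&0&-1&1\\0&0&0&-1\end{pmatrix},\qquad
\bm{R}=\begin{pmatrix}1&0\\0&2^{\beta_2}\\2^{\beta_1}&0\\0&1\end{pmatrix}.
\]
For any fixed $\bm{\alpha}$, the law $\mathrm{GMML}^{1/\bm{\nu}}(\bm{\alpha},\bm{\pi},\bm{T},\bm{R})$ converges to that of the countermonotone vector $\bm{Z}$ as $\nu_1,\nu_2\to\infty$.
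\end{example}

In each part of Theorem \ref{th:dense}, either the indices approach $1$ or the powers diverge. To see how far this is necessary, define for $0<\alpha\le1$ and $\nu>0$
\[
\delta(\alpha,\nu)=\frac{1-\alpha}{\beta(1+\beta)},\qquad\text{where }\beta=\alpha\nu.
\]
The next lemma shows that $\delta$ controls how concentrated a marginal can be on the logarithmic scale. Its proof borrows the device of dividing by an exponential variable, which \citet{ss} used for stable laws. We set $0^{\ii s}=0$.

\begin{lemma}\label{lem:mellin}
Let $0<\alpha\le1$, $\nu>0$, $\beta=\alpha\nu$ and $\delta=\delta(\alpha,\nu)$. Let $X,W\ge0$ be random variables with $\E\, e^{-uX}=\E\, e^{-u^\alpha W}$ for all $u\ge0$. Then, for real $s$,
\begin{equation}\label{eq:mellin}
\bigl|\E X^{\ii s/\nu}\bigr|^2=Q(s)\,\bigl|\E W^{\ii s/\beta}\bigr|^2,\qquad
Q(s)=\prod_{j=1}^\infty\left(1-\frac{(1-\alpha^2)s^2}{s^2+j^2\beta^2}\right).
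\end{equation}
Moreover, $Q(1)\le e^{-\delta}$ and $Q(s)\ge1-8\delta\max\{1,s^2\}$.
\end{lemma}

\begin{proof}
Let $\xi$ be standard exponential and independent of $X$ and $W$. For $x>0$,
\[
\Prob(X/\xi\le x)=\E\, e^{-X/x}=\E\, e^{-W/x^\alpha}=\Prob(W/\xi\le x^\alpha),
\]
so $X/\xi$ has the law of $(W/\xi)^{1/\alpha}$. Taking moments of order $\ii s/\nu=\ii\alpha s/\beta$ gives
\[
\Gamma(1-\ii\alpha s/\beta)\,\E X^{\ii s/\nu}=\Gamma(1-\ii s/\beta)\,\E W^{\ii s/\beta}.
\]
Now \eqref{eq:mellin} follows from Euler's product $|\Gamma(1+\ii y)|^{-2}=\prod_{j\ge1}(1+y^2/j^2)$.

For the bounds, put $a_j=(1+j\beta)(1+(j+1)\beta)$. Then
\[
1+j^2\beta^2\le a_j\le2(1+j\beta)^2\le4(1+j^2\beta^2),
\]
and $\sum_{j\ge1}1/a_j$ telescopes to $1/(\beta(1+\beta))$. Since $1-\alpha\le1-\alpha^2\le2(1-\alpha)$, the sum
\[
\sigma=\sum_{j\ge1}\frac{1-\alpha^2}{1+j^2\beta^2}
\]
lies between $\delta$ and $8\delta$. For $x_j\in[0,1]$ we have $1-\sum x_j\le\prod(1-x_j)\le\exp(-\sum x_j)$. Hence $Q(1)\le e^{-\sigma}\le e^{-\delta}$. Finally, $s^2/(s^2+j^2\beta^2)\le\max\{1,s^2\}/(1+j^2\beta^2)$, so that $Q(s)\ge1-\sigma\max\{1,s^2\}\ge 1-8\delta\max\{1,s^2\}$.
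\end{proof}

\begin{theorem}\label{th:criterion}
Let $A$ be a non-empty subset of $(0,1]^n\times(0,\infty)^n$. The union of $\M(\bm{\alpha},\bm{\nu})$ over $(\bm{\alpha},\bm{\nu})\in A$ is dense on $\R_+^n$ if and only if
\begin{equation}\label{eq:criterion}
\inf_{(\bm{\alpha},\bm{\nu})\in A}\ \max_{1\le i\le n}\ \delta(\alpha_i,\nu_i)=0.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that the union is dense. Then there are $(\bm{\alpha}_k,\bm{\nu}_k)\in A$ and vectors $\bm{Y}_k$ with laws in $\M(\bm{\alpha}_k,\bm{\nu}_k)$ such that $\bm{Y}_k\to\bm{1}$ in distribution. By \eqref{eq:mph} and \eqref{eq:gmml}, the $i$th coordinates of a GMML vector and of the MPH$^*$ vector with the same representation satisfy the hypothesis of Lemma \ref{lem:mellin}. Taking $s=1$ gives
\[
\bigl|\E (Y_{k,i})^{\ii}\bigr|^2\le\exp\{-\delta(\alpha_{k,i},\nu_{k,i})\},\qquad i=1,\dots,n.
\]
The function $y\mapsto y^{\ii}$ is bounded and continuous at $1$, so the left-hand side tends to $1$. This proves \eqref{eq:criterion}.

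Conversely, choose $(\bm{\alpha}_k,\bm{\nu}_k)\in A$ along which the maximum in \eqref{eq:criterion} tends to $0$, and put $\bm{\beta}_k=\bm{\alpha}_k\bullet\bm{\nu}_k$. Let $W_k$ be the average of $m_k$ independent standard exponential variables. By the law of large numbers we can take $m_k$ so large that
\[
\Prob\left(|\log W_k|>k^{-1}\min_i\beta_{k,i}\right)\le k^{-1}.
\]
Then $\E W_k^{\ii s/\beta_{k,i}}\to1$ for all $s$ and $i$. Let $\bm{G}_k=\bm{G}_{\bm{\alpha}_k,m_k}$, fix $i$, and put $V_k=\nu_{k,i}^{-1}\log G_{k,i}$. By \eqref{eq:G}, Lemma \ref{lem:mellin} applies to the pair $G_{k,i},W_k$ and yields $|\E\, e^{\ii sV_k}|^2\to1$ for every $s$. This is the characteristic function of $V_k-V_k'$, where $V_k'$ is an independent copy of $V_k$. Hence $V_k-V_k'\to0$ in probability. If $c_{k,i}$ is a median of $V_k$, then for every $\varepsilon>0$
\[
\Prob(|V_k-c_{k,i}|>\varepsilon)\le2\,\Prob(|V_k-V_k'|>\varepsilon)\longrightarrow0,
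\]
because each of the events $V_k'\le c_{k,i}$ and $V_k'\ge c_{k,i}$ has probability at least $1/2$. Thus $e^{-\bm{c}_k}\bullet\bm{G}_k^{1/\bm{\nu}_k}\to\bm{1}$ in probability.

Now let $\bm{Y}$ be any target, independent of the $\bm{G}_k$, and let $\bm{Z}_k$ be as in \eqref{eq:round}. The vectors $(\bm{Z}_k\bullet e^{-\bm{c}_k})\bullet\bm{G}_k^{1/\bm{\nu}_k}$ converge to $\bm{Y}$ in distribution, and their laws lie in $\M(\bm{\alpha}_k,\bm{\nu}_k)$ by Lemma \ref{lem:mix}.
\end{proof}

\begin{remark}
In particular, a single class $\M(\bm{\alpha},\bm{\nu})$ is dense if and only if $\bm{\alpha}=\bm{1}$. Outside the light-tailed case one can therefore prescribe the Mittag--Leffler indices, as in Theorem \ref{th:dense}(ii), or the tail indices, as in (iii), but not both. For $\bm{\nu}=\bm{1}$, the failure of denseness at fixed $\bm{\alpha}$ is mentioned without proof in \citet{abb-b}.
\end{remark}

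\section{Conclusion}\label{sec:concl}

The three denseness properties of the multivariate matrix Mittag--Leffler family all follow from the approximation \eqref{eq:approx}, whose representation is explicit and bidiagonal. After a deterministic rescaling, the same approximation works for every set of indices and powers for which denseness holds at all, and \eqref{eq:criterion} describes these sets. We have not tried to keep the number of phases small. The least order needed for a given accuracy and given tail indices would be a natural subject for further study.

\end{document}
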